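# K-Means-Type Algorithms: A Least-Value Proof of Finite Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Selim and Ismail showed that the K-means-type algorithm reaches a partial optimal solution in finitely many iterations, for any dissimilarity measure for which the center updates have solutions. A shorter proof is given here. The best partition produced by the run is selected, and one chain of inequalities shows that the run goes no further. The same chain proves convergence when tied patterns are divided fractionally among their nearest centers. The point to be returned is the one held before the last step; the output printed in the original algorithm can fail to be partially optimal when that step has a tie. Finally, a short criterion is derived for local optimality of any assignment that has optimal centers.**

*Index Terms*—**Alternating minimization, cluster analysis, finite convergence, K-means algorithm, partial optimal solution.**

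## I. Introduction

Clustering methods of the K-means type alternate between assigning patterns to centers and fitting centers to the resulting clusters [1]. Selim and Ismail [2, Theorem 5] proved that this process reaches, after finitely many iterations, a point that neither operation can improve. They allow any dissimilarity measure, provided that the center updates can be carried out. Finite termination of a related quantizer design method goes back to Gray, Kieffer, and Linde [3].

The simplest earlier proof known to us is the descent argument of [2], versions of which are used for Bregman divergences [4] and for balanced clustering [5]. One observes that the cost falls strictly along the whole run, deduces that no partition can recur, and then counts the partitions. The recent Frank–Wolfe analysis [6] yields a convergence rate, but it also obtains finite termination by counting vertices.

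The proof given below drops the first two of these stages. It selects one iteration and compares it with the next, with no monotone sequence, no claim about recurrence, and no argument by contradiction. Selecting a least value of a potential is an old device, used for example by Rosenthal [7] to find equilibria. The underlying facts are those of the descent argument, which was already short, so the saving is modest. The new arrangement does, however, extend with little change to fractional assignments, of which there are infinitely many. We have not found that extension in the literature.

One correction to [2] is unavoidable. Its iteration and stopping tests are retained exactly, but the pair it designates as output need not be partially optimal if the last step has several solutions. We return the pair held just before that step. The two outputs coincide when the last step has a unique solution.

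Section II fixes the notation, and Section III states the algorithm. The convergence theorem is proved in Section IV. Ties are the subject of Section V, and local optimality that of Section VI. Section VII summarizes the results. No result of another paper is used in the proofs.

## II. Formulation of the Problem

Let $x_1,\dots,x_m$ be the patterns. The centers $Z=(z_1,\dots,z_k)$ range over a nonempty set $V$; in [2], $V=R^{nk}$. The dissimilarity $D$ is any real-valued function. Denote by $S$ the set of nonnegative $k\times m$ matrices $W=[w_{ij}]$ whose columns sum to one, and put

$$f(W,Z)=\sum_{i=1}^{k}\sum_{j=1}^{m}w_{ij}D(x_j,z_i).$$

The clustering problem is to minimize $f$ over $S\times V$. Partitions correspond to the $k^m$ zero-one matrices in $S$, empty clusters being allowed.

*Definition 1:* The reduced function is $F(W)=\inf\{f(W,Z):Z\in V\}$.

The algorithm minimizes $f$ in one argument at a time, as described next.

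## III. Partial Optimal Solutions and the Algorithm

Two subproblems are involved.

*Problem $P_1(Z)$:* Minimize $f(W,Z)$ over $W\in S$.

*Problem $P_2(W)$:* Minimize $f(W,Z)$ over $Z\in V$.

*Definition 2* ([8], [2]): A pair $(W,Z)$ is a partial optimal solution (POS) if $W$ solves $P_1(Z)$ and $Z$ solves $P_2(W)$.

Problem $P_1$ is solved by sending each pattern to a nearest center. As in [2], we assume that each problem $P_2$ met by the algorithm has a solution, since otherwise the iteration is undefined.

*Algorithm 1:*

i) Take any $Z^0\in V$, let $W^0$ solve $P_1(Z^0)$, and put $r=0$.

ii) Let $Z^{r+1}$ solve $P_2(W^r)$. If $f(W^r,Z^{r+1})=f(W^r,Z^r)$, stop and return $(W^r,Z^r)$.

iii) Let $W^{r+1}$ solve $P_1(Z^{r+1})$. If $f(W^{r+1},Z^{r+1})=f(W^r,Z^{r+1})$, stop and return $(W^r,Z^{r+1})$. If not, increase $r$ by one and repeat from step ii).

In [2] each $W^r$ is required to be a basic solution, that is, an extreme point of $S$. Such a matrix is zero-one, because a column with one fractional entry has two, and these can be perturbed by $\pm\delta$ within $S$. No other restriction is placed on the choice among optimal solutions.

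## IV. Finite Convergence

*Theorem 1:* Let $D$ be arbitrary, let each problem $P_2$ encountered be solvable, and let each $W^r$ be zero-one. Then Algorithm 1 stops after finitely many iterations and returns a POS.

*Proof:* There are finitely many zero-one matrices, so among those produced by the run there is one, $W^r$, for which $F$ is least. Either the run stops without producing $W^{r+1}$, or

$$f(W^r,Z^{r+1})=F(W^r)\le F(W^{r+1})\le f(W^{r+1},Z^{r+1})\le f(W^r,Z^{r+1}). \tag{1}$$

The four relations hold by step ii), the choice of $r$, the definition of $F$, and step iii), respectively. The two ends of (1) are the same, so equality holds throughout and step iii) stops.

In the returned pair, one argument is optimal for the other by the step preceding the last, and the stopping test says that the other is optimal too. ∎

Chain (1) applies to any $r$ with $F(W^r)\le F(W^{r+1})$. It therefore also gives the usual bound of $k^m$ executions of step ii).

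We turn now to the case in which a subproblem has more than one solution.

## V. The Effect of Ties

The output printed in [2] is the pair held *after* the last step. This is $(W^{r+1},Z^{r+1})$ in step iii), and $(W^r,Z^{r+1})$ in step ii), where we read the misprint $W^*$ as $W^r$. It has the same cost as our output. It is the same pair if the last subproblem has a unique solution, or if the solver retains the current argument whenever that is optimal. In those cases Theorem 1 applies to the printed output as it stands. In general it cannot, as the following example shows for both exits.

*Example 1:* Take the patterns $0,2,3$ on the real line, $k=2$, and $Z^0=(3,2)$. For either measure below, $W^0$ has first cluster $\{3\}$ and second cluster $\{0,2\}$.

a) Let $D(x,z)=(x-z)^2$. Step ii) gives $Z^1=(3,1)$ and lowers the cost from 4 to 2. The pattern 2 is now tied. If it goes to the center of lower index, $W^1$ has clusters $\{2,3\}$ and $\{0\}$, the cost remains 2, and step iii) stops. The pair $(W^1,Z^1)$ is not a POS, since $f(W^1,(5/2,0))=1/2$.

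b) Let $D(x,z)=|x-z|$. Step ii) may choose $Z^1=(3,0)$, which leaves the cost at 2 and stops the run. The pair $(W^0,Z^1)$ is not a POS, since moving the pattern 2 to the first cluster gives cost 1.

Ties also allow a pattern to be divided among its nearest centers. The function $F$ may then have infinitely many possible values. We replace it by a function that depends only on the positions of the positive entries of $W$, following the familiar practice of counting faces of a polyhedron instead of vertices. The optimal value of $P_1(Z)$ will be written

$$G(Z)=\sum_{j=1}^{m}\min_i D(x_j,z_i).$$

*Theorem 2:* Let $D$ be arbitrary and let each problem $P_2$ encountered be solvable. Then Algorithm 1 stops after finitely many iterations and returns a POS, whichever solutions of $P_1$ are chosen, fractional or not.

*Proof:* Put

$$H(W)=\inf\{G(Z): Z\in V,\ W\text{ solves }P_1(Z)\},$$

with $\inf\emptyset=+\infty$. A matrix $W\in S$ solves $P_1(Z)$ exactly when $z_i$ is a nearest center to $x_j$ for every positive $w_{ij}$. Thus $H(W)$ depends only on which entries of $W$ are positive, and $H$ takes finitely many values. Also $F(W)\le H(W)$, since $G(Z)=f(W,Z)$ for every $Z$ in the infimum.

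Among the matrices produced by the run, choose $W^r$ with least $H$. Either the run stops without producing $W^{r+1}$, or

$$f(W^r,Z^{r+1})=F(W^r)\le H(W^r)\le H(W^{r+1})\le f(W^{r+1},Z^{r+1})\le f(W^r,Z^{r+1}).$$

The last two inequalities hold because $W^{r+1}$ solves $P_1(Z^{r+1})$. Hence step iii) stops. The returned pair is a POS for the reason given in Theorem 1. ∎

It remains to ask whether the assignment so obtained is a local minimum.

## VI. Local Optimality

Let $A(W^*)$ be the solution set of $P_2(W^*)$. Theorem 8 of [2] asserts that a zero-one matrix $W^*$ with $A(W^*)\neq\emptyset$ is a local minimum of $F$ on $S$ precisely when

$$f(W^*,Z)=G(Z)\qquad\text{for all }Z\in A(W^*). \tag{2}$$

Li, Metel, and Takeda [9] showed that the derivative test behind this assertion is invalid, gave a counterexample, and obtained correct conditions for Bregman divergences. The failure can also be seen in Example 1a). There $A(W^0)=\{(3,1)\}$ and (2) holds. Yet moving a fraction $t\in(0,1]$ of the pattern 2 to the first cluster gives

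$$F=\frac{t}{1+t}+\frac{4(1-t)}{2-t}=2-\frac{3t^2}{(1+t)(2-t)}<2=F(W^0).$$

The next theorem supplies a criterion for every $D$, without derivatives. It says that the gain from reassigning the patterns must be at most a fixed multiple of the loss from displacing the centers.

*Theorem 3:* Let $W^*\in S$ and $A(W^*)\ne\emptyset$. Then $W^*$ is a local minimum of $F$ on $S$ if and only if, for some $\epsilon\in(0,1]$,

$$\epsilon\,[f(W^*,Z)-G(Z)]\le f(W^*,Z)-F(W^*)\qquad\text{for all }Z\in V. \tag{3}$$

*Proof:* Consider the sets

$$S_\epsilon=\{(1-\epsilon)W^*+\epsilon U:U\in S\}=\{W\in S: w_{ij}\ge(1-\epsilon)w^*_{ij}\text{ for all }i,j\}.$$

The first description shows that they shrink to $W^*$ as $\epsilon\to0$. The second shows that each is a neighborhood of $W^*$ in $S$. So $W^*$ is a local minimum exactly when $F\ge F(W^*)$ on some $S_\epsilon$. By linearity of $f$ in $W$, this means that

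$$(1-\epsilon)f(W^*,Z)+\epsilon f(U,Z)\ge F(W^*)\qquad\text{for all }U\in S,\ Z\in V.$$

Minimizing over $U$ and rearranging gives (3). ∎

*Corollary 4:* Let $W^*\in S$ and $A(W^*)\ne\emptyset$. Condition (2) is necessary for $W^*$ to be a local minimum of $F$ on $S$. It is also sufficient if some finite set $V_0\subseteq V$ contains a solution of $P_2(W)$ for every $W\in S$.

*Proof:* For $Z\in A(W^*)$ the right side of (3) is zero and the left side is nonnegative, which gives (2). For the converse, replace $V$ by $V_0$; this leaves $F$ unchanged. By (2), both sides of (3) vanish on $V_0\cap A(W^*)$. At the finitely many other points of $V_0$ the right side is positive, so a small enough $\epsilon$ satisfies (3). ∎

The finiteness hypothesis holds when centers must be chosen from the patterns. It also holds for the rectilinear norm with $V=R^{nk}$, since each coordinate of an optimal center can be taken to be a weighted median among the corresponding pattern coordinates.

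## VII. Conclusion

Finite convergence of the K-means-type algorithm has been derived from one choice of a least value and one chain of inequalities. The dissimilarity measure is arbitrary, provided that the center updates have solutions, and the pair held before the last step is a POS. With a different finite-valued function, the same chain covers fractional treatment of ties. An assignment that has optimal centers is a local minimum of the reduced function exactly when it satisfies (3) for some $\epsilon\in(0,1]$.

## References

[1] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inform. Theory*, vol. IT-28, pp. 129–137, 1982.

[2] S. Z. Selim and M. A. Ismail, "K-means-type algorithms: A generalized convergence theorem and characterization of local optimality," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 81–87, 1984.

[3] R. M. Gray, J. C. Kieffer, and Y. Linde, "Locally optimal block quantizer design," *Inform. Contr.*, vol. 45, pp. 178–198, 1980.

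[4] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Machine Learning Res.*, vol. 6, pp. 1705–1749, 2005.

[5] S. Borgwardt, A. Brieden, and P. Gritzmann, "A balanced k-means algorithm for weighted point sets," arXiv:1308.4004, 2013.

[6] M. Pokojovy, J. M. Jobe, and S. Lacoste-Julien, "Lloyd's K-means clustering algorithm is Frank-Wolfe in disguise," in *Proc. AISTATS*, 2026, arXiv:2607.25190.

[7] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, pp. 65–67, 1973.

[8] R. E. Wendell and A. P. Hurter, "Minimization of a non-separable objective function subject to disjoint constraints," *Oper. Res.*, vol. 24, pp. 643–657, 1976.

[9] M. Li, M. R. Metel, and A. Takeda, "Modified K-means algorithm with local optimality guarantees," in *Proc. ICML*, 2025, arXiv:2506.06990.
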